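# The Convergence Rate of Non-Smooth Distributed Adaptive Signal Fusion in Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-smooth distributed adaptive signal fusion (NS-DASF) algorithm computes sparse spatial filters in a sensor network from compressed signals. Its regularizer is meant to save bandwidth. In this paper, we ask what the regularizer does to the speed of convergence, and answer this for Wiener filtering in fully-connected networks. As the network grows, the error factor per round tends to $c/|W_1(ce^c)|$, where $W_1$ is a branch of the Lambert function and $c$ is an explicit coupling constant. For Gaussian steering matrices, $c+1$ is the compression ratio in the absence of regularization, and sparsity drives $c$ monotonically to zero. The non-smooth term therefore accelerates the algorithm. Alternating between two updating orders brings the limiting factor below $0.3$ for every steering density of finite variance. Finally, in large noiseless Gaussian networks, node selection makes the single-output algorithm converge quadratically with probability tending to one.

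## 1. Introduction

A wireless sensor network can compute a spatial filter without centralizing its data. In the DANSE algorithm [1] and in the more general DASF framework [2, 3], every node compresses its signals with its own part of the filter. The nodes then take turns solving a small version of the filter design problem. Hovine and Bertrand [4, 5] extended this scheme to non-smooth regularizers, so that useless channels or nodes can be switched off.

Every iteration consumes a fresh batch of samples, so the rate of convergence limits how fast the network can adapt. The analyses in [3, 4, 5] establish convergence, and [6] adds a general worst-case guarantee on the rate. To our knowledge, the exact dependence of the rate on the network size, the compression ratio and the regularizer has not been determined.

More is known about coordinate descent. Its local rate on non-smooth problems follows from identifying the support and linearizing [7], and we take the same first step. Sun and Ye [8] showed that a cyclic order can be very slow for the Hessian $\delta I+(1-\delta)\mathbf 1\mathbf 1^T$, and random permutations were analyzed for that matrix in [9, 10]. These results do not cover NS-DASF, in which the search subspaces depend on the iterate and every block moves at every iteration.

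In this paper, we show that linearized NS-DASF is a matrix-valued, non-symmetric relative of the example of [8], and we compute its large-network rate for two schedules. For Gaussian steering matrices and no regularization, the number of rounds per digit of accuracy grows as the square of the compression ratio. Either sparsity or a change of schedule removes this cost. We also show that node selection can give quadratic convergence, by the mechanism known from the Remez exchange algorithm [11].

## 2. Problem Statement

We consider $K$ nodes observing $S$ sources. Node $k$ collects the $m$-channel signal
$$y_k=A_ks+n_k,\qquad A_k\in\mathbb R^{m\times S},$$
where $s,n_1,\dots,n_K$ are centered and mutually uncorrelated, $s$ has covariance $I$, and $n_k$ has covariance $\sigma^2I$. The desired signal is $d=D^Ts$, where $D\in\mathbb R^{S\times Q}$ has rank $Q<\min(m,S)$. The filter $X$, with blocks $X_k\in\mathbb R^{m\times Q}$, minimizes
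$$
\begin{aligned}
F(X)&=\tfrac12\mathbb E\|X^Ty-d\|^2+\lambda\sum_kg(X_k)\\
&=\tfrac12\Big\|D-\sum_kA_k^TX_k\Big\|^2+\tfrac{\sigma^2}2\|X\|^2+\lambda\sum_kg(X_k).
\end{aligned}\tag{1}
$$
Matrices carry the Frobenius norm, and linear maps between them the induced norm. We treat the two regularizers used in [4, 5]:

- *node selection*: $g(X_k)=\|X_k\|$, with any $Q$;
- *channel selection*: $g(X_k)=\|X_k\|_1$, with $Q=1$.

Setting $\lambda=0$ gives smooth DASF. The network is fully connected, and the statistics and local solutions are exact. We assume $\sigma>0$ except in Theorem 2, so that (1) has a unique minimizer $X^\star$.

## 3. Non-Smooth DASF as a Residual Recursion

At iteration $i$, the updating node $q$ receives the $Q$-channel signals $X_k^{iT}y_k$. The next iterate $X^{i+1}$ minimizes $F$ subject to
$$\operatorname{col}X_k\subseteq\operatorname{col}X_k^i\qquad\forall k\ne q,\tag{2}$$
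where $\operatorname{col}$ denotes the column space [4]. A *round* consists of $K$ iterations, one per node. The *round-robin* schedule of [4] always uses the order $1,\dots,K$. The *alternating* schedule uses this order in odd rounds, and puts node $k$ in position $\varphi(k)$ in even rounds, for a fixed permutation $\varphi$. Our objective is to compute
$$\rho=\sup_{X^0}\ \limsup_{i\to\infty}\|X^i-X^\star\|^{K/i},$$
which we denote $\rho_{\rm rr}$ and $\rho_{\rm alt}$ for the two schedules.

Let $\varepsilon=\sigma^2/K$ and $\tau=\lambda/\varepsilon$, and define the scaled residual $\Lambda=(D-\sum_kA_k^TX_k)/\varepsilon$. Let $\eta$ be the proximal map of $\tau g$. It is entrywise soft thresholding for channel selection, and $\eta(Z)=(1-\tau/\|Z\|)_+Z$ for node selection. The optimality conditions of (1) read
$$KX_k^\star=\eta(A_k\Lambda^\star),\qquad \varepsilon\Lambda^\star+\frac1K\sum_kA_k^T\eta(A_k\Lambda^\star)=D.\tag{3}$$
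The second equation determines $\Lambda^\star$, since its left side is strongly monotone. To account for (2), define
$$\eta(Z_1,Z_2)=\arg\min\big\{\tfrac12\|U-Z_1\|^2+\tau g(U):\ \operatorname{col}U\subseteq\operatorname{col}\eta(Z_2)\big\},$$
so that $\eta(Z,Z)=\eta(Z)$.

We call $Z$ *regular* if $\|Z\|\neq\tau$ and $\operatorname{rank}Z=Q$ (node selection), or if no entry has modulus $\tau$ (channel selection). Fix a regular $Z$. If $\eta(Z)=0$, then $\eta(\cdot,\cdot)$ vanishes near $(Z,Z)$. Otherwise, with $u=\eta(Z_2)$ and $P_u$ the orthogonal projector on $\operatorname{col}u$, it is locally equal to
$$\eta(P_uZ_1)\quad\text{(node)},\qquad u\,(u^TZ_1-\tau\|u\|_1)/\|u\|^2\quad\text{(channel)}.$$
In all cases it is smooth near $(Z,Z)$, and $\operatorname{col}\eta(Z_1,Z_2)=\operatorname{col}\eta(Z_2)$ there.

Its partial derivatives $J_1,J_2$ at $(Z,Z)$ add up to the derivative of $\eta$. They vanish if $\eta(Z)=0$. Otherwise, let $P=P_{\eta(Z)}$, let $\alpha=1-\tau/\|Z\|$, and let $\Pi$ be the projector on the support of $\eta(Z)$. Then
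$$
\begin{aligned}
&\text{node:}&&J_1Y=\alpha PY+(1-\alpha)Z\langle Z,Y\rangle/\|Z\|^2,&&J_2Y=\alpha(I-P)Y,\\
&\text{channel:}&&J_1Y=PY,&&J_2Y=(\Pi-P)Y.
\end{aligned}\tag{4}
$$
For $Z=A\Lambda$, define two maps on $\mathbb R^{S\times Q}$:
$$V(A,\Lambda)\Delta=A^TJ_1(A\Delta),\qquad H(A,\Lambda)\Delta=A^TJ_2(A\Delta).$$
Both are symmetric, positive semidefinite and bounded by $\|A\|^2$. The map $V$ is the part of a node's response that is *visible* through its compressed signal. The map $H$ is the part that stays *hidden* until the node's next turn. Finally, let
$$V_K=\varepsilon I+\frac1K\sum_kV(A_k,\Lambda^\star),\qquad C_k=\frac1KV_K^{-1/2}H(A_k,\Lambda^\star)V_K^{-1/2}.$$

**Lemma 1.** *Assume that every $A_k\Lambda^\star$ is regular. Let $T$ map $\xi=(\xi_1,\dots,\xi_K)$ to the solution $\zeta$ of*
$$\zeta_q=-\sum_{k\le q}C_k\zeta_k-\sum_{k>q}C_k\xi_k,\qquad q=1,\dots,K,\tag{5}$$
*and let $T'$ be the corresponding map for the order $\varphi$. With $\operatorname{spr}$ the spectral radius,*
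$$\rho_{\rm rr}=\operatorname{spr}(T)<1,\qquad\rho_{\rm alt}=\operatorname{spr}(T'T)^{1/2}<1.$$

*Proof.* Since $X^i$ satisfies (2), strong convexity gives $F(X^i)-F(X^{i+1})\ge\frac{\sigma^2}2\|X^{i+1}-X^i\|^2$. The iterates are thus bounded and the steps tend to zero. After its own update, node $k$ satisfies $KX_k^i=\eta(A_k\Lambda^i)$. Every accumulation point therefore satisfies (3), and $X^i\to X^\star$.

Let $\Lambda_k$ be the residual produced by the latest update of node $k$. For large $i$, all residuals are close to $\Lambda^\star$, so $\operatorname{col}X_k^i$ stays equal to $\operatorname{col}\eta(A_k\Lambda_k)$ between two turns of node $k$. An iteration at node $q$ then replaces $\Lambda_q$ by the solution $\Lambda$ of
$$\varepsilon\Lambda+\frac1KA_q^T\eta(A_q\Lambda,A_q\Lambda)+\frac1K\sum_{k\ne q}A_k^T\eta(A_k\Lambda,A_k\Lambda_k)=D.\tag{6}$$
By the implicit function theorem, this is a smooth map of the state $(\Lambda_k)_k$ near its fixed point. Differentiating (6) in the variables $\xi_k=V_K^{1/2}(\Lambda_k-\Lambda^\star)$ gives
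$$\xi_q^+=-C_q\xi_q^+-\sum_{k\neq q}C_k\xi_k.$$
The Jacobian of a round is therefore $T$ or $T'$.

In the variables $v_k=C_k^{1/2}\xi_k$, this linear update minimizes the positive definite form $\sum_k\|v_k\|^2+\|\sum_kC_k^{1/2}v_k\|^2$ over $v_q$. A full round strictly contracts the associated norm. Hence $v\to0$, then $\xi\to0$, and both spectral radii are below one.

We now use [12, Theorem 10.1.4]. If a map is differentiable at a fixed point and its Jacobian has spectral radius below one, then this radius is the supremum of the root-convergence factors of the orbits converging to that point. It remains to transfer this to $X^i$. Every state near the fixed point is realized by the initialization $X_k^0=\eta(A_k\Lambda_k)/K$. Moreover, $X^{i+1}$ is a smooth function of the state at iteration $i$, and each $\Lambda_k$ is an affine function of one of the last $2K$ iterates. States and iterates thus have the same convergence factors. ∎

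## 4. Convergence Rate

Intuitively, when $K$ is large and $\sum_kC_k\approx C$, recursion (5) resembles the delay equation $\xi(t)=-C\int_{t-1}^t\xi(s)\,ds$, with time counted in rounds. Its characteristic roots are values of the Lambert function. We will first study the functions that appear in the limit, then prove a law of large numbers for the $C_k$, and finally compute the limiting rates.

For $\operatorname{Im}t>\pi$, the equation $z+\operatorname{Log}z=t$ has a unique solution $\omega(t)$ in the upper half-plane, and $\omega$ is analytic [13]. For $x>0$, the non-real solutions of $ze^z=x$ are $W_l(x)=\omega(\ln x+2\pi\mathrm il)$, $l\ge1$, and their conjugates. Define
$$r(c)=\frac{c}{|W_1(ce^c)|},\qquad\gamma(c)=\frac{1-(1+c)e^{-c}}{c},\qquad r(0)=\gamma(0)=0.$$

**Lemma 2.** *For $c>0$, the smallest modulus of a solution $w\ne1$ of $e^{c(1-w)}=w$ is $1/r(c)$. The function $r$ is strictly increasing, $r(c)<c/\pi$, and $-\ln r(c)\sim2\pi^2/c^2$ as $c\to\infty$. Moreover, $0\le\gamma<0.3$.*

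*Proof.* With $z=cw$, the equation is $ze^z=ce^c$, whose only real solution is $z=c$. We have $(\operatorname{Log}\omega)'=1/(1+\omega)$. The derivative of $\ln|\omega(t)|$ with respect to $\operatorname{Im}t$ is therefore $\operatorname{Im}\omega/|1+\omega|^2>0$, so $l=1$ gives the smallest modulus.

Let $z=W_1(ce^c)$. Then $\operatorname{Im}z>\pi$, which gives $r(c)<c/\pi$. Also $\operatorname{Re}z+\ln|z|=c+\ln c$, which forces $\ell:=\ln(|z|/c)=c-\operatorname{Re}z>0$. Differentiating,
$$-c\,|1+z|^2\frac{d\ell}{dc}=|1+z|^2-(1+c)(1+\operatorname{Re}z)=|z|^2-c^2+(c-1)\ell.$$
This is positive for $c\ge1$. For $c<1$, we have $\ell\le1+|z|$, so it is at least $|z|^2-|z|-2>0$. Hence $r=e^{-\ell}$ is strictly increasing.

The number $h=z/c-1$ is the solution of $ch+\operatorname{Log}(1+h)=2\pi\mathrm i$ in the upper half-plane. The implicit function theorem in $1/c$ gives $h=2\pi\mathrm i/(c+1)+O(c^{-3})$. Thus $\ell=\ln|1+h|\sim2\pi^2/c^2$.

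Finally, $\gamma\ge0$ vanishes at $0$ and $\infty$. Its only critical point solves $e^c=1+c+c^2$ and exceeds $1.79$. At that point, $\gamma=c/(1+c+c^2)<0.3$. ∎

We now let $K\to\infty$ under the following assumptions.

- The $A_k$ are independent copies of a random matrix $A$ that has a density and satisfies $\mathbb E\|A\|^2<\infty$.
- $m,S,D,\sigma$ and $\tau\ge0$ are fixed, so that $\lambda=\tau\sigma^2/K$. In this scaling, a positive fraction of the nodes is selected.
- The points $(k/K,\varphi(k)/K)$ become equidistributed in the unit square.

The last assumption holds almost surely for a uniformly random $\varphi$, drawn once. It also holds if the nodes are arranged in a square array that is read by rows and then by columns.

**Lemma 3.** *Almost surely, every $A_k\Lambda^\star$ is regular. The equation*
$$\mathbb E\,A^T\eta(A\Lambda_\infty)=D\tag{7}$$
*has a unique solution, and $\bar V=\mathbb E\,V(A,\Lambda_\infty)$ is positive definite. Let $\bar H=\mathbb E\,H(A,\Lambda_\infty)$ and $C=\bar V^{-1/2}\bar H\bar V^{-1/2}$. There is a constant $b$ such that, for deterministic index sets with $|I_K|/K\to t$,*
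$$\sum_{k\in I_K}C_k=tC+o(1),\qquad\sum_{k\in I_K}\|C_k\|\le bt+o(1)\qquad\text{in probability}.\tag{8}$$

*Proof.* *Regularity.* Suppose $\|A_k\Lambda^\star\|=\tau$ under node selection. Then $\Lambda^\star$ also solves (3) with node $k$ deleted. That solution is non-zero and independent of $A_k$, so the event has probability zero. For channel selection, delete a single row of $A_k$ and condition on all other rows.

Under node selection, the left side of the second equation in (3) is a matrix times $\Lambda^\star$, so $\Lambda^\star$ has rank $Q$. Fix the other nodes, suppose that $A_k\Lambda^\star$ has rank $j<Q$, and let $P$ project on its range. Then $\Lambda^\star$ also solves (3) with $PA_k$ in place of $A_k$. It is thus determined by $PA_k$, while $(I-P)A_k\Lambda^\star=0$. Counting the parameters in $P$, $PA_k$ and $(I-P)A_k$, these $A_k$ form a semialgebraic set of dimension at most
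$$j(m-j)+jS+(m-j)(S-Q)<mS.$$
This is a null set.

*The limit.* The function $\frac12\|\eta(Z)\|^2$ is half the squared distance from $Z$ to the dual ball of radius $\tau$. It is convex with gradient $\eta$. Hence (7) characterizes the minimizers of the convex, coercive function
$$\Psi(\Lambda)=\tfrac12\mathbb E\|\eta(A\Lambda)\|^2-\langle D,\Lambda\rangle.$$
By (7), any minimizer $\Lambda_\infty$ has rank $Q$, so $A\Lambda_\infty$ is almost surely regular. Also $\eta(A\Lambda_\infty)\neq0$ with positive probability. On that event, (4) shows that $\langle\Delta,V(A,\Lambda_\infty)\Delta\rangle=0$ forces $PA\Delta=0$. For $\Delta\ne0$, this is piecewise a non-trivial polynomial condition on $A$, so it has probability zero. Hence $\bar V\succ0$. The Hessian of $\Psi$ at $\Lambda_\infty$ is $\bar V+\bar H\succ0$, so the minimizer is unique.

*Averaging.* By (3), $\Lambda^\star$ minimizes the empirical version of $\Psi$ plus $\frac\varepsilon2\|\Lambda\|^2$. These convex functions almost surely converge to $\Psi$ pointwise, hence locally uniformly, so $\Lambda^\star\to\Lambda_\infty$. The maps $V(A,\cdot)$ and $H(A,\cdot)$ are bounded by $\|A\|^2$ and almost surely continuous at $\Lambda_\infty$. By dominated convergence, their expected oscillation over a ball around $\Lambda_\infty$ vanishes with its radius. We may therefore replace $\Lambda^\star$ by $\Lambda_\infty$ in the averages. The law of large numbers gives $V_K\to\bar V$ and (8), with $b=\|\bar V^{-1}\|\,\mathbb E\|A\|^2$. ∎

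We can now state the main result.

**Theorem 1.** *Let $c_1,\dots,c_{SQ}\ge0$ be the eigenvalues of $C$, and let $c$ be the largest. As $K\to\infty$, in probability,*
$$\rho_{\rm rr}\to\frac{c}{|W_1(ce^c)|},\qquad\qquad\rho_{\rm alt}\to\max_j\gamma(c_j)<0.3,$$
*where the first limit is zero if $c=0$.*

*Proof.* For a rectangle $R\subseteq[0,1]^2$, consider the nodes with $(k/K,\varphi(k)/K)\in R$. Every subsequence of network sizes has a further subsequence along which (8) holds almost surely for all rational rectangles, with $t$ the area. Approximation by a fine grid then makes (8) uniform over all rectangles. It suffices to argue deterministically along such a subsequence.

*Round-robin schedule.* Suppose that $\zeta=T\xi\neq0$ and $\xi=w\zeta$. Then $w\ne1$ by Lemma 1. Define $\zeta_0$ by (5) with $q=0$, so that $\zeta_0=w\zeta_K$. Subtracting consecutive equations in (5) gives
$$\zeta_{q-1}=\big(I+(1-w)C_q\big)\zeta_q,\qquad q=1,\dots,K.\tag{9}$$
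Thus $\zeta_K\ne0$ and $M_K(w)\zeta_K=w\zeta_K$, where
$$M_K(w)=\big(I+(1-w)C_1\big)\cdots\big(I+(1-w)C_K\big).$$
Conversely, suppose $M_K(w)\zeta_K=w\zeta_K$ with $w\ne1$, and define the $\zeta_q$ by (9). Summing (9) gives $\zeta_K=-\sum_kC_k\zeta_k$, and (5) follows with $\xi=w\zeta$. The non-zero eigenvalues of $T$ are therefore the reciprocals of the zeros of the polynomial
$$f_K(w)=\det\frac{M_K(w)-wI}{1-w}.$$
Note that $f_K(0)\neq0$ and $f_K(1)=\det(I+\sum_kC_k)\ne0$.

Split the factors of $M_K$ into $n$ consecutive groups of nearly equal size. By (8), the product of each group is $I+(1-w)C/n+O(n^{-2})+o(1)$, locally uniformly in $w$. Letting $K\to\infty$ and then $n\to\infty$ gives $M_K(w)\to e^{(1-w)C}$. Hence
$$f_K(w)\to\prod_j\frac{e^{c_j(1-w)}-w}{1-w}$$
locally uniformly, including near $w=1$ by the maximum principle. By Lemma 2, the smallest zero of the limit has modulus $1/r(c)$, and there is no zero if $c=0$. Hurwitz's theorem gives $\operatorname{spr}(T)\to r(c)$.

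*Alternating schedule.* Give tuples the norm $\max_k\|\xi_k\|$, and let $L\xi=\sum_kC_k\xi_k$. Call a bounded tuple *slow* for an order if its entries in positions $j$ and $j'$ differ by $O(|j-j'|/K)+o(1)$. All estimates below are uniform over inputs of norm at most one.

Since $\|(I+C_q)^{-1}\|\le1$, the discrete Gronwall inequality applied to (5) bounds $\|T\|$ uniformly in $K$. Subtracting two equations of (5) and using (8) shows that $T\xi$ is slow for the natural order.

Suppose now that $\xi$ is slow for $\varphi$. Approximate it by a constant on each of $n$ strips $\{k:(l-1)/n<\varphi(k)/K\le l/n\}$, and apply (8) to rectangles. Letting $K\to\infty$ and then $n\to\infty$ gives, uniformly in $q$,
$$\sum_{k>q}C_k\xi_k=(1-q/K)L\xi+o(1).\tag{10}$$
The function $\Phi(t)=\int_0^te^{-sC}ds-e^{-tC}$ satisfies
$$\Phi(t)+C\int_0^t\Phi(s)\,ds=-(1-t)I,\qquad\Phi(1)=\gamma(C).$$
Define $Gu=(\Phi(k/K)u)_k$. By (8) and (10), the tuple $GL\xi$ solves (5) up to $o(1)$. Gronwall's inequality gives $T\xi=GL\xi+o(1)$. Also, $LG\to C\int_0^1\Phi=-\gamma(C)$.

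The same statements hold with the two orders exchanged, for $T'$ and $G'u=(\Phi(\varphi(k)/K)u)_k$. Since $T\xi$ is slow for the natural order and $G'u$ is slow for $\varphi$, we obtain
$$T'T=G'LT+E,\quad\|E\|\to0,\qquad LTG'=LG\,LG'+o(1)\to\gamma(C)^2.$$
Fix $\delta>0$. For $|z|\ge\delta$ and large $K$,
$$\det(zI-T'T)=\det(zI-E)\,\det\big(I-LT(zI-E)^{-1}G'\big).$$
The first factor does not vanish. The second has fixed size $SQ$ and converges uniformly to $\det(I-\gamma(C)^2/z)$. Hurwitz's theorem gives $\operatorname{spr}(T'T)\to\max_j\gamma(c_j)^2$. Lemmas 1 and 2 conclude the proof. ∎

If the $C_k$ are identical scalars, (5) is coordinate descent on the matrix studied in [8, 9, 10]. In that case, $-\gamma(c)$ is also the limit of an eigenvalue of the *expected* random-permutation matrix, as one can read from the formulas in [10]. Theorem 1 concerns the actual iterates under two fixed orders.

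We now turn to the noiseless case, where linear convergence can give way to quadratic convergence. Let $\sigma=0$, $Q=1$, $\|D\|=1$ and $\lambda>0$, with node selection. A filter with residual $\nu=D-\sum_kA_k^TX_k$ is optimal if and only if
$$\|A_k\nu\|\le\lambda,\qquad\langle X_k,A_k\nu\rangle=\lambda\|X_k\|\qquad\forall k.\tag{11}$$
The optimal residual $\nu^\star$ is the projection of $D$ on $\mathcal P=\{\nu:\|A_k\nu\|\le\lambda\ \forall k\}$. Let $\mathcal J=\{k:\|A_k\nu^\star\|=\lambda\}$ and $u_k=A_k\nu^\star/\lambda$. Then $X_k^\star=\mu_ku_k$ with $\mu_k\ge0$ for $k\in\mathcal J$, and $X_k^\star=0$ otherwise.

We call the problem *non-degenerate* if the vectors $A_k^Tu_k$, $k\in\mathcal J$, are independent and all these $\mu_k$ are positive. The solution is then unique. We call it *saturated* if, in addition, $|\mathcal J|=S$, so that one node is selected per source.

**Theorem 2.** *(a) If the problem is saturated, round-robin NS-DASF converges to $X^\star$ from every initial point and for any choice of local minimizers. There is a constant $B$ such that, for all large $i$,*
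$$\|X^{i+K}-X^\star\|\le B\|X^i-X^\star\|^2.$$
*(b) If the $A_k$ have independent standard Gaussian entries and $m,S,\lambda$ are fixed, the probability of saturation tends to one as $K\to\infty$.*

*Proof of (a).* The iterates are bounded, and $F(X^i)-F(X^{i+1})\ge\frac12\|\nu^{i+1}-\nu^i\|^2$, so the steps of $\nu^i$ tend to zero. Every local problem allows each block to be rescaled. The equality in (11) therefore holds for all $k$ and $i\ge1$, and the inequality holds at the updating node. Accumulation points satisfy (11), so $X^i\to X^\star$.

Take $i$ large. For $k\notin\mathcal J$, we have $\|A_k\nu^i\|<\lambda$, so $X_k^i=0$. For $k\in\mathcal J$, the direction $u_k^i=X_k^i/\|X_k^i\|$ changes only when node $k$ updates, and it then becomes $A_k\nu^i/\lambda$. Let $e_i=\max_{k\in\mathcal J}\|u_k^i-u_k\|$. The equality in (11) gives
$$\langle A_k^Tu_k^i,\nu^i-\nu^\star\rangle=\lambda\big(1-\langle u_k^i,u_k\rangle\big)=\tfrac\lambda2\|u_k^i-u_k\|^2,\qquad k\in\mathcal J.$$
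This is a system of $S$ equations in $\nu^i-\nu^\star$ whose matrix tends to an invertible one. Hence $\|\nu^i-\nu^\star\|=O(e_i^2)$.

If node $q\in\mathcal J$ has just updated, then $\|u_q^i-u_q\|\le B_1e_i^2\le e_i/2$ for a constant $B_1$. The other directions are unchanged, so $e_i$ is non-increasing. After a full round, $e_{i+K}\le B_1e_i^2$. Finally, the gains $\|X_k^i\|$ solve the invertible system $\sum_{k\in\mathcal J}\|X_k^i\|A_k^Tu_k^i=D-\nu^i$. Thus $\|X^i-X^\star\|$ and $e_i$ agree up to constant factors, which proves (a).

*Proof of (b).* We first show that the problem is almost surely non-degenerate. Condition on the normalized matrices $\hat A_k=A_k/\|A_k\|$. For each index set $I$, the vector $(\lambda^2/\|A_k\|^2)_{k\in I}$ has a density. By Sard's theorem, it is almost surely a regular value of $\nu\mapsto(\|\hat A_k\nu\|^2)_{k\in I}$. The active gradients are then independent everywhere on $\mathcal P$.

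The vectors $D\in\mathbb R^S$ for which some $\mu_k$, $k\in\mathcal J$, vanishes lie in finitely many smooth images of manifolds of dimension $(S-|\mathcal J|)+(|\mathcal J|-1)=S-1$. By Fubini's theorem, degeneracy has probability zero for almost every $D$. The substitution $(A_k,D)\mapsto(A_kO^T/t,\,tOD)$, with $O$ orthogonal and $t>0$, preserves degeneracy and null events. The conclusion therefore holds for every $D\ne0$.

By rotation invariance, we may take $D$ uniform on the unit sphere. Fix the $A_k$, let $R=\max_{\nu\in\mathcal P}\|\nu\|$ and $a=\max_k\|A_k\|^2$, and suppose $R<1$. At a non-degenerate $D$, differentiate the active constraints and the identity
$$\nu^\star+\lambda^{-1}\sum_{k\in\mathcal J}\mu_kA_k^TA_k\nu^\star=D.$$
The Jacobian $N$ of $D\mapsto\nu^\star$ vanishes on the span of the $A_k^Tu_k$, $k\in\mathcal J$. On the orthogonal complement $\mathcal T$, it is the inverse of the compression of $I+\lambda^{-1}\sum_k\mu_kA_k^TA_k$ to $\mathcal T$. In particular, $N\succeq0$.

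If the problem is not saturated, $\mathcal T$ contains a unit eigenvector $v$ of $N$. For $k\in\mathcal J$, we have $A_kv\perp u_k$ and $\lambda=\langle A_k^Tu_k,\nu^\star\rangle\le R\|A_k^Tu_k\|$. Hence
$$\|A_kv\|^2\le\|A_k\|^2-\|A_k^Tu_k\|^2\le a-\lambda^2/R^2.$$
Also $\lambda\sum_k\mu_k=\langle\nu^\star,D-\nu^\star\rangle\le R$, and $|\langle v,D\rangle|=|\langle v,\nu^\star\rangle|\le R$. It follows that
$$\operatorname{tr}\big((I-DD^T)N\big)\ge\langle v,Nv\rangle(1-R^2)\ge\frac{R\,(1-R^2)}{R+aR^2/\lambda^2-1}.$$
This trace is always non-negative. By the divergence theorem on the sphere, applied to the Lipschitz field $\nu^\star$, its average is $(S-1)$ times that of $\langle D,\nu^\star\rangle$. It is thus at most $(S-1)R$. The unsaturated fraction of the sphere is consequently at most
$$(S-1)\,\frac{R+aR^2/\lambda^2-1}{1-R^2}.\tag{12}$$

Chi-square tail estimates give $a/(2\ln K)\to1$ in probability. They also give $\max_k\|A_kv\|^2/(2\ln K)\to1$ for each fixed unit vector $v$. Since $v\mapsto\max_k\|A_kv\|$ is $\sqrt a$-Lipschitz, a finite net extends this to
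$$\lambda/R=\min_{\|v\|=1}\max_k\|A_kv\|=(1+o(1))\sqrt{2\ln K}.$$
Thus $R\to0$ and $aR^2/\lambda^2\to1$, and (12) tends to zero in probability. Taking the expectation of the unsaturated fraction proves (b). ∎

## 5. Gaussian Example

We return to Theorem 1. Let $A$ have independent standard Gaussian entries, and let $D^TD=I$. Let $\chi$ be a chi variable with $mQ$ degrees of freedom, and let $\mathcal N$ be standard normal. Define $\theta\ge0$ and $p\in(0,1]$ by
$$
\begin{aligned}
&\text{node:}&&p=\mathbb P(\chi>\theta),&&\tau=\theta\beta,&&\beta=Q/\mathbb E[\chi(\chi-\theta)_+],\\
&\text{channel:}&&p=\mathbb P(|\mathcal N|>\theta),&&\tau=\theta\beta,&&\beta=1/(mp).
\end{aligned}
$$
In both cases, $\theta\mapsto\tau$ is an increasing bijection of $[0,\infty)$. The proof below shows that $p$ is the limiting fraction of selected nodes or channels.

**Corollary 1.** *With $\kappa=\mathbb E[1-\theta/\chi\mid\chi>\theta]$, the constant of Theorem 1 is*
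$$c=\frac{Q(m-Q)\kappa}{1+(Q^2-1)\kappa}\quad\text{(node)},\qquad\quad c=\frac{mp}{1-(1-p)^m}-1\quad\text{(channel)}.$$
*It does not depend on $S$, and for given $p$ it does not depend on $\sigma$. As $\tau$ grows from $0$ to $\infty$, the limit of $\rho_{\rm rr}$ decreases strictly from $r(m/Q-1)$ to $0$.*

*Proof.* The matrix $AD$ is standard Gaussian and independent of $A(I-DD^T)$. Substitution shows that $\Lambda_\infty=\beta D$ solves (7). For node selection, this uses the symmetry between the columns of $AD$, and for channel selection it uses Gaussian integration by parts. Put $Z=\beta AD$.

If $D^T\Delta=0$, then $Y=A\Delta$ is centered and independent of $Z$. Hence $\bar V$ and $\bar H$ preserve the subspace $\{\Delta:D^T\Delta=0\}$ and its orthogonal complement.

For node selection, (4) shows that on the first subspace
$$\bar H=p(m-Q)\kappa\,I,\qquad\bar V=p\big(Q\kappa+(1-\kappa)/Q\big)I.$$
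On the complement, $\operatorname{col}Y\subseteq\operatorname{col}Z$, so $\bar H=0$. This gives the first formula. Given $\chi>\theta$, the density of $\chi/\theta$ is proportional to $t^{mQ-1}e^{-\theta^2t^2/2}$ on $(1,\infty)$. This family is strictly decreasing in the likelihood ratio order and concentrates at $1$. Hence $\kappa$ decreases strictly from $1$ to $0$.

For channel selection, the number $n$ of non-zero entries of $u=\eta(Z)$ is binomial with parameters $(m,p)$. On the first subspace, (4) gives $\bar V=\mathbb P(n\ge1)I$ and $\bar H=\mathbb E(n-1)_+I$. Their ratio is the stated $c$. On the remaining direction, take $Y=Z$. When $u\ne0$, the inequality $\|u\|_1\ge\|u\|$ gives
$$\langle Z,J_1Z\rangle=\Big(\|u\|+\tau\frac{\|u\|_1}{\|u\|}\Big)^2\ge\tau^2,\qquad\langle Z,J_2Z\rangle=\tau^2\Big(n-\frac{\|u\|_1^2}{\|u\|^2}\Big)\le\tau^2(n-1).$$
The corresponding eigenvalue is thus at most $c$. Finally, $c+1=m/\sum_{j=0}^{m-1}(1-p)^j$ is strictly increasing in $p$. The last claim follows from Lemma 2. ∎

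Without regularization, $c+1=m/Q$ is the compression ratio. When this ratio is large, the round-robin schedule needs about $(m/Q)^2/(2\pi^2)$ rounds to divide the error by $e$. The alternating schedule has the limiting factor $\gamma(m/Q-1)\sim Q/m$, which instead improves as the compression ratio grows.

With channel selection, $c+1$ is the average number of selected channels per selected node. Discarded channels thus no longer count toward the compression ratio. The table evaluates the round-robin formulas for $m=10$ and $Q=1$.

| Selected fraction $p$ | $c$ | Limit of $\rho_{\rm rr}$ | Rounds per tenfold error reduction |
|---|---|---|---|
| 1 | 9 | 0.855 | 14.7 |
| 0.5 | 4.00 | 0.628 | 5.0 |
| 0.1 | 0.535 | 0.115 | 1.1 |
| 0.01 | 0.046 | 0.007 | 0.5 |

For $p=1$, the alternating schedule lowers the factor from $0.855$ to $0.111$, with the same communication per round.

## 6. Conclusion and Future Work

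In this paper, we have determined the large-network convergence rate of NS-DASF for sparse Wiener filtering. For the round-robin schedule, it depends only on the largest ratio between the hidden and visible responses of the nodes. In Gaussian networks, sparsity reduces this ratio, and in the noiseless single-output case node selection gives quadratic convergence with probability tending to one. An alternating schedule keeps the limiting factor below $0.3$ for every steering density of finite variance.

These rates are asymptotic: the iteration count tends to infinity before the network size does, so they do not bound the initial transient. That transient, per-node constraints, and tree topologies in which a whole branch shares one update matrix remain to be studied.
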